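# A Homotopy Method for Solving Random Post-contingency Optimal Power Flow Problems with Few Local Minima to Near-Global Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** The post-contingency optimal power flow (OPF) problem seeks an operating point of least constraint violation after an outage. Homotopy is known to solve it globally if the global minimizer stays regular and moves continuously along the path. In this paper, we replace these conditions by a count of local minima. Suppose that the loads are Gaussian with standard deviation at most $\delta$ in every direction, and that one scenario from the same distribution has been solved globally. Consider any descent solver that has on average $\bar\nu$ possible outcomes per scenario. We show that homotopy along a circular arc solves a fresh scenario with expected excess violation $O(\delta(1+\sqrt{\log\bar\nu}))$, even if minimizers jump, vanish or degenerate. Apart from $\delta$ and $\bar\nu$, the bound involves no property of the network. A high-probability version counts only the local minima in one band of costs, and an AC star network shows that its order is optimal. We also prove that one solved random $N-k$ contingency yields the others with expected excess cost $O(k^{2/3}\log^{1/3}\bar\nu)$ when the bus data are bounded. Finally, under Gaussian loads, any fixed accuracy is reached with high probability from a dimension-independent number of solved scenarios, provided that the expected number of near-optimal local minima is bounded.

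**Key words:** Power systems, optimal power flow, nonconvex optimization, homotopy, local minima

## 1. Introduction

Operators solve the same list of contingency problems again and again as the loads change. These problems are nonconvex, and even AC feasibility is strongly NP-hard [2]. Conic relaxations can often solve an individual instance globally [3], but they are too expensive to run for every contingency and every load scenario.

Park, Glista, Lavaei and Sojoudi [1] proposed to solve one instance globally and to carry its solution to other instances by homotopy. They prove global optimality under three assumptions: the global minimizer is continuous along the path (A1), the data are smooth (A2), and the minimizer is nondegenerate (A3). In support of (A1), they show that for a perturbed problem the parameters with several global minimizers form a null set. However, a null set can be a hypersurface that separates the two ends of the path. Moreover, (A1) concerns the global solution of every intermediate problem, which local search does not observe.

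Experiments point to a different property of power networks. Multiple local solutions occur, but only a few have been found per instance, even with tens of thousands of buses [4, 5]. This alone does not help local search, since the best of two local minima can have an exponentially small basin.

In this paper, we show that having few local minima is enough for near-global optimality once a single typical instance, called an *anchor*, has been solved. The results are as follows.

1. **Changing loads.** For Gaussian loads, one anchor gives an expected excess violation of at most $\delta(1+\frac\pi2\sqrt{2\log\bar\nu})$ (Theorem 1 and Corollary 1). For independent loads, $\delta$ is the largest standard deviation of a single load. The anchor and the target can be at distance of order $\delta\sqrt d$, where $d$ is the number of uncertain loads.
2. **Changing outages.** For uniformly random $N-k$ line contingencies and bounded bus data, one anchor gives an expected excess cost that is $o(k)$ whenever $\log\bar\nu=o(k)$ (Theorem 2).
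3. **Arbitrary accuracy.** For Gaussian loads, the excess can be reduced to any $\epsilon$ with high probability. The number of anchors depends only on $\epsilon/\delta$, the confidence level and the expected number of near-optimal local minima (Theorem 3).
4. **Sharpness.** On an AC star network, the order $\delta\sqrt{\log\bar\nu}$ cannot be improved by continuous descent along any path in a fixed range of loads (Theorem 4).

None of these results assumes uniqueness, continuity or nondegeneracy of a minimizer. They have three restrictions. The anchors must come from the distribution of the targets, so the intact network does not serve as an anchor for a single outage. We bound the number of local solves and not the work within each. Finally, $\bar\nu$ is a parameter of the bounds, and we do not prove that it is small for a given grid.

Section 2 discusses earlier work. Section 3 formulates the problem, Section 4 describes the paths, and Section 5 states the guarantees. All proofs are collected in the Appendix.

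### 1.1. Notations

The symbol $\|\cdot\|$ is the Euclidean norm of a vector or the operator norm of a matrix, and $y_+=\max(y,0)$. Logarithms are natural. A standard Gaussian vector has mean zero and identity covariance. The network has $n$ buses and line set $\mathcal E$. All sets and maps describing a problem or a solver are assumed measurable.

## 2. Homotopy for Optimization

Existing guarantees for homotopy usually impose a shape on the objective along the path. Examples are a regular branch of minimizers [1, 6] and nested regions of strong convexity [7]. Conditions under which time variation removes spurious solutions are studied in [8]. Methods that reuse solved instances have been analyzed by covering the parameter space [9, 10], which requires a number of instances exponential in its dimension. Real homotopy from a small set of anchors has been successful in computer vision experiments [11]. We are not aware of an earlier bound on the error of homotopy in terms of the number of local minima.

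Several ideas below come from other areas. The proof of Theorem 1 adapts the Maurey–Pisier rotation argument for Gaussian concentration [12] to the multivalued set of local minima. Great-circle paths from a random solved instance were used by Beltrán and Pardo [13] for complex polynomial systems, where singularities can be avoided with probability one. Chains of correlated instances, and lower bounds on the probability that every link is stable, appear in hardness proofs for random optimization [14, 15]. Theorem 3 uses such a chain algorithmically. It combines random waypoints, as in motion planning [16], with Borell's inequality [17, 18] and the standard pruning argument for subgraphs of large minimum degree.

## 3. Formulation of Random Post-contingency Optimal Power Flow

Following [1], let $x=(|v|,\theta,q^g)$ range over the set $\Psi$ defined by the voltage, angle and reactive generation limits. With a reference angle fixed, $\Psi$ is compact. We take it to be the same for all instances. Let $\sigma\in\mathbb R^{2n}$ collect the real and reactive mismatches of the AC power flow equations, each multiplied by the square root of its penalty coefficient. The contingency-OPF minimizes $\|\sigma\|^2$ over $\Psi$.

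### 3.1. Random Loads

Fix a line or generator contingency. Suppose that the scheduled net injections depend affinely on a standard Gaussian vector $z\in\mathbb R^d$. Then

$$\sigma(x,z)=\sigma^0(x)+Bz,\qquad D(x,z)=\|\sigma(x,z)\|,\qquad D^*(z)=\min_{x\in\Psi}D(x,z).\tag{1}$$

We call $D$ the violation and set $\delta=\|B\|>0$.

Our analysis applies to every problem of the form

$$V(z)=\min_{x\in\Psi}c(x,z),\qquad \|\nabla_zc\|\le L,\qquad \nabla_zc(x,\cdot)\text{ is }\Lambda\text{-Lipschitz},\tag{2}$$

where $L>0$ and the minimum is attained. Nothing else is required of the dependence on $x$.

To put (1) in this form, take $c=(D^2+\eta^2)^{1/2}$ with $\eta>0$. Then

$$L=\delta,\qquad\Lambda=\delta^2/\eta,\qquad D\le c\le D+\eta.\tag{3}$$

Since $c$ is increasing in $D$, the constant $\eta$ enters only the analysis.

### 3.2. Random Line Outages

Now fix the loads. For $\lambda\in[0,1]^{\mathcal E}$, multiply the series and shunt admittances of line $e$ by $1-\lambda_e$. The cost becomes

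$$\phi(x,\lambda)=\Big\|\sigma^0(x)+\sum_{e}\lambda_eu_e(x)\Big\|^2.\tag{4}$$

Here $\sigma^0$ is the mismatch of the intact network. The vector $u_e(x)$ contains the weighted flows at the two ends of line $e$, so it has at most four nonzero entries. Let $R$ satisfy

$$|\sigma_i^0(x)|+\sum_e|u_{e,i}(x)|\le R\qquad\text{for all }i\text{ and all }x\in\Psi.\tag{5}$$

This is a bound on the data at each individual bus. We write $\phi^*(\lambda)=\min_x\phi(x,\lambda)$.

### 3.3. Local Search

**DEFINITION 1.** A *descent solver* consists of sets $\mathcal L(z)\subset\Psi$, depending only on the instance $z$, and a procedure $\mathrm{LS}$ such that for every initial point $x$,

$$\mathrm{LS}(x,z)\in\mathcal L(z),\qquad c(\mathrm{LS}(x,z),z)\le c(x,z).$$

The main example is a descent method that ends at a local minimizer, with $\mathcal L(z)$ the set of all local minimizers. One may also use the set of KKT points. Applying $\mathrm{LS}$ to a global minimizer gives a global minimizer in $\mathcal L(z)$, and the solution of an anchor is always chosen in this way.

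For an interval $I$, define

$$\nu_I(z)=\#\big\{(c(x,z),\nabla_zc(x,z)) : x\in\mathcal L(z),\ c(x,z)\in I\big\},\qquad\bar\nu_I=\mathbb E\,\nu_I(z).$$

The subscript is omitted when $I=\mathbb R$. Clearly $1\le\nu(z)\le\#\mathcal L(z)$. In (1), solutions with the same mismatch vector are counted once, even if they form a continuum. The same definitions apply to (4), with $\phi$ and $\lambda$ in place of $c$ and $z$.

## 4. Methods

Each method starts at a global solution $x_0$ of an anchor and runs $x_{i+1}=\mathrm{LS}(x_i,z_{i+1})$ along a sequence of instances. The paths are designed so that the current instance does not reveal the direction in which it is moving.

### 4.1. Homotopy Method for a Change of Loads

> **Algorithm 1.** *Given:* an anchor $z^o$, its global solution $x_0$, a target $z^f$ and an integer $T\ge1$.
>
> 1. Set $h=\pi/(2T)$ and $z_i=z^o\cos(ih)+z^f\sin(ih)$.
> 2. For $i=0,\dots,T-1$, compute $x_{i+1}=\mathrm{LS}(x_i,z_{i+1})$.
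> 3. Return $x_T$.

### 4.2. Homotopy Method for a Change of Line Outages

Let $A^o$ and $A^f$ be the sets of $k$ lines that are out in the anchor and in the target. We restore the first set while removing the second, with staggered starting times.

> **Algorithm 2.** *Given:* $A^o$, its global solution $x_0$, $A^f$ and an integer $w\ge1$.
>
> 1. Independently and uniformly order $A^o\setminus A^f$ as $a_1,\dots,a_{k'}$ and $A^f\setminus A^o$ as $a'_1,\dots,a'_{k'}$.
> 2. For $i\ge0$, put $t_j^i=\min\{1,(i-j+1)_+/w\}$. Let $\lambda^i$ equal $1-t_j^i$ on $a_j$, $t_j^i$ on $a'_j$, one on $A^o\cap A^f$, and zero elsewhere.
> 3. Run the solver along $\lambda^0,\dots,\lambda^{k'+w-1}$ and return the last point.

### 4.3. Homotopy Method with Several Anchors

Fix $\beta\in(0,\pi/4]$ and set

$$K=1+\lceil4\cot^2\beta\rceil,\qquad a_\beta=\frac{K\cos\beta}{K-1},\qquad b_\beta=\Big(\sin^2\beta-\frac{\cos^2\beta}{K-1}\Big)^{1/2}.$$

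For $\xi\in(\mathbb R^d)^K$, write $Z(\xi)=K^{-1/2}\sum_j\xi_j$. To *split* a vector $y$ means to draw a standard Gaussian $\xi$ conditioned on $Z(\xi)=y$. The *arc* from $y$ to $u$ is

$$y\cos\tau+\zeta\sin\tau,\quad0\le\tau\le\beta,\qquad\text{where }\zeta=\frac{u-y\cos\beta}{\sin\beta}.\tag{6}$$

Each arc is divided into $T$ equal steps.

> **Algorithm 3.** *Given:* $M$ solved anchors and a target.
>
> 1. Split the target once, obtaining $\xi$.
> 2. For each anchor, independently:
>    - Split the anchor, obtaining $\xi'$, and draw standard Gaussian vectors $w_1,\dots,w_K$.
>    - Put $y_j=Z(\xi'_1,\dots,\xi'_j,\xi_{j+1},\dots,\xi_K)$ for $0\le j\le K$.
>    - Put $u_j=a_\beta K^{-1/2}\big(\sum_{i<j}\xi'_i+\sum_{i>j}\xi_i\big)+b_\beta w_j$ for $1\le j\le K$.
>    - Run the solver along the arcs $y_K\to u_K\to y_{K-1}\to\dots\to u_1\to y_0$.
> 3. Return the best of the $M$ final points.

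## 5. Analysis of Homotopy Paths

### 5.1. Near-global Optimality from One Anchor

**THEOREM 1.** *Consider problem (2) with any descent solver. Let $z^o$ and $z^f$ be independent standard Gaussian vectors, and run Algorithm 1.*

*(a) The expected optimality gap satisfies*

$$\mathbb E\big[c(x_T,z^f)-V(z^f)\big]\le\frac\pi2L\sqrt{2\log\bar\nu}+\frac{\pi^2}{8T}\big(L\sqrt{2d}+2\Lambda d\big).$$

*(b) Let $0<p<1$ and $\rho=\sqrt{2d}+\sqrt{2\log(2/p)}$. Suppose that the interval $I=[a,b]$ satisfies*

$$b-a\ge\frac\pi2L\sqrt{2\log\frac{2(1+\bar\nu_I)}p}+\frac{3(L\rho+\Lambda\rho^2)}T.\tag{7}$$

*Then $\mathbb P\big(V(z^o)\le a\text{ and }c(x_T,z^f)>b\big)\le p$.*

The mechanism is as follows. When a local minimum disappears, the solver moves downward, so its cost can rise only through the change of the instance. On the arc, the direction of that change is independent of the instance, and hence of its local minima. Even the least favorable of $\nu$ minima therefore rises at an expected rate of at most $L\sqrt{2\log\nu}$.

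Part (b) says that one sparsely populated band of costs acts as a barrier. The problem may have arbitrarily many local minima below and above that band.

**COROLLARY 1.** *Consider the contingency-OPF (1) in the setting of Theorem 1. Let $\bar\nu$ bound the expected number of distinct mismatch vectors of points in $\mathcal L(z)$. If $T\ge14d$, then*

$$\mathbb E\big[D(x_T,z^f)-D^*(z^f)\big]\le\delta\Big(1+\frac\pi2\sqrt{2\log\bar\nu}\Big).$$

*If $T\ge6\rho^2$, then with probability at least $1-3p$,*

$$D(x_T,z^f)-D^*(z^f)\le\delta\Big(2+4\sqrt{2\log\tfrac{2(1+\bar\nu)}p}\Big).$$

On the latter event, the output is exactly globally optimal if every non-global point of $\mathcal L(z^f)$ has a larger gap than this bound. By Markov's inequality, most anchors work for most targets, so the global solve need not be repeated.

**REMARK 1.** Theorem 1 also covers cost-minimizing OPF with a Huber penalty of slope at most $s$ on each mismatch. There $L\le s\delta\sqrt{2n}$, so for large $T$ the gap per bus is $O(s\delta\sqrt{(1+\log\bar\nu)/n})$. For fixed $s$ and $\delta$, it vanishes whenever the number of local minima is subexponential in $n$.

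**REMARK 2.** Exact local solves are not needed. Suppose that the gradients $\nabla_zc$ over $\mathcal L(z)$ lie within distance $e$ of a set of $\nu(z)$ vectors of norm at most $L$. The proof of part (a) then gives the same bound plus $\frac\pi2e\sqrt d$.

### 5.2. Multiple Line Outages

**THEOREM 2.** *Consider problem (4) under (5), with any descent solver. Let $A^o$ and $A^f$ be independent uniformly random $k$-subsets of $\mathcal E$. Suppose that $\mathbb E\,\nu(\lambda^i)\le\bar\nu$ for every $i$, where $\bar\nu\ge3$. The output $\hat x$ of Algorithm 2 at the target $\lambda^f$ satisfies*

$$\mathbb E\big[\phi(\hat x,\lambda^f)-\phi^*(\lambda^f)\big]\le R^2\Big(32w+16k\sqrt{\frac{2\log\bar\nu}w}+\frac{24k}w\Big).$$

*For $w=\lceil k^{2/3}(\log\bar\nu)^{1/3}\rceil$, this is at most $111R^2k^{2/3}(\log\bar\nu)^{1/3}$.*

The network data are not perturbed in this result. Suppose that $R$ is bounded, the expected optimal cost grows linearly in $k$, and $\log\bar\nu=o(k)$. Then one global solve gives an average gap over all $\binom{|\mathcal E|}{k}$ contingencies that is a vanishing fraction of the average optimal cost.

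### 5.3. Arbitrary Accuracy

For $\epsilon>0$, let $\nu_\epsilon$ be a finite upper bound on $\mathbb E\,\nu_{[V(z),V(z)+\epsilon]}(z)$. Thus only outcomes within $\epsilon$ of the optimum are counted, and $\nu_\epsilon\ge1$.

**THEOREM 3.** *Consider problem (2) with any descent solver, and let $0<p<1$. Let the anchors and the target be independent standard Gaussian vectors. Run Algorithm 3 with*

$$\beta=\min\Big\{\frac\pi4,\frac{\epsilon p}{36L\nu_\epsilon}\Big\},\qquad T\ge\frac{\beta d\max(\Lambda,\epsilon)}L,\qquad M\ge\big(32(3K/p)^3\big)^K\log\frac3p.$$

*With probability at least $1-p$, its output is within $\epsilon$ of the global minimum.*

For the contingency-OPF, taking $\eta=\epsilon$ in (3) gives a violation of at most $D^*+2\epsilon$. The number of anchors is $\exp(O(Q^2\log(Q/p)))$ with $Q=2+L\nu_\epsilon/(\epsilon p)$. This is too large for practical use. Its significance is that, unlike a covering bound, it does not contain $d$.

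### 5.4. Sharpness and the Geometry of the Path

Call a solver *continuous* if it moves to a local minimizer along a continuous curve of nonincreasing cost.

**THEOREM 4.** *For every sufficiently large $m$, there is an instance of (1) on an AC star network with $m$ leaves and $d=m$ that has the following properties.*

1. *For every $z$, at most $m$ local minimizers have violation at most $10$. Moreover, $D^*(z)\le2$ whenever $\|\delta z\|\le1$.*
2. *Take at most $\sqrt m$ solved anchors, chosen independently of the Gaussian target. Run a continuous solver along any discretized paths from these anchors within $\{\|\delta z\|\le1\}$. With probability at least $0.9$, the target lies in this region and all outputs have excess violation at least $\frac13\delta\sqrt{\log m}$.*

Hence the order of Theorem 1(b) is optimal.

The shape of the path also matters. Consider $D(x,z)=\|x-z\|$, where $x$ ranges over the union of the sphere of radius $\sqrt d$ and the ball of radius $\frac34\sqrt d$, both centered at the origin. For $z\ne0$ there are two local minimizers, one on each component. Let the solver return the minimizer on the ball whenever that does not increase $D$, and the minimizer on the sphere otherwise.

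For large $d$, the one-shot method starts with violation about $\sqrt{2d}$ and moves to the ball. A finely discretized straight path also ends on the ball, because its midpoint has norm about $\sqrt{d/2}<\frac34\sqrt d$. Both methods have an error of about $\sqrt d/4$ with high probability. Algorithm 1, with the same solver, has expected error $O(1)$.

## 6. Conclusions

For the random load and outage models considered here, homotopy does not need to track the global minimizer in order to end near the global minimum. When the path conceals its direction, the error is controlled by the logarithm of the number of local minima. It remains open to bound that number from network data, and to determine the optimal rates in Theorems 2 and 3.

## 7. Appendix

We use three known facts.

- **(F1)** If $\mathbb Ee^{tY_j}\le e^{t^2s^2/2}$ for all $t>0$ and $j=1,\dots,\nu$, then $\mathbb E\max_jY_j\le s\sqrt{2\log\nu}$. The hypothesis holds for $Y_j=\langle g_j,\zeta\rangle$ if $\|g_j\|\le s$ and $\zeta$ is standard Gaussian or has independent fair signs as entries [19].
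- **(F2)** If $F$ is $L$-Lipschitz and $z$ is standard Gaussian, each of the events $\pm(F(z)-\mathbb EF)>Ls$ has probability at most $e^{-s^2/2}$ [19].
- **(F3)** Let $X,W$ be independent standard Gaussian vectors, and let $Y=rX+\sqrt{1-r^2}\,W$ with $0\le r\le\frac12$. For nonnegative $F$ and $G$, reverse hypercontractivity [17, 18] gives $\mathbb E[F(X)G(Y)]\ge(\mathbb E\sqrt{F(X)})^2(\mathbb E\sqrt{G(Y)})^2$.

We also use the following consequence of (2):

$$c(x,z')\le c(x,z)+\langle\nabla_zc(x,z),z'-z\rangle+\tfrac\Lambda2\|z'-z\|^2.\tag{8}$$

### 7.1. Proof of Theorem 1

Put $\zeta_i=-z^o\sin(ih)+z^f\cos(ih)$. The pair $(z_i,\zeta_i)$ is a rotation of $(z^o,z^f)$, so it consists of independent standard Gaussian vectors. Moreover,

$$z_{i+1}=z_i\cos h+\zeta_i\sin h.$$

Let $r^2=\|z^o\|^2+\|z^f\|^2$. The position and the velocity on the arc have norm at most $r$, and hence $\|z_{i+1}-z_i\|\le hr$.

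Write $c_i=c(x_i,z_i)$ and $g_i=\nabla_zc(x_i,z_i)$. The descent property gives $c_{i+1}\le c(x_i,z_{i+1})$. From (8) and from the bound $L$ on the gradient, we obtain

$$c_{i+1}-c_i\le\sin h\,\langle g_i,\zeta_i\rangle+\tfrac{h^2}2(Lr+\Lambda r^2),\qquad c_{i+1}-c_i\le Lhr.\tag{9}$$

**Part (a).** The point $x_i$ may depend on $\zeta_i$. However, it lies in $\mathcal L(z_i)$, so $g_i$ belongs to a set of at most $\nu(z_i)$ vectors determined by $z_i$. We condition on $z_i$ and apply (F1) to the maximum over that set. Since $\sqrt{\log(\cdot)}$ is concave on $[1,\infty)$,

$$\mathbb E\langle g_i,\zeta_i\rangle\le L\,\mathbb E\sqrt{2\log\nu(z_i)}\le L\sqrt{2\log\bar\nu}.$$

Sum the first inequality of (9), using $Th=\pi/2$, $\mathbb Er\le\sqrt{2d}$ and $\mathbb Er^2=2d$. This bounds $\mathbb E[c_T-c_0]$ by the stated expression. Finally, $\mathbb Ec_0=\mathbb EV(z^o)=\mathbb EV(z^f)$, and this mean is finite because $V$ is $L$-Lipschitz.

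**Part (b).** Let $Y_i$ be the maximum of zero and of the numbers $\langle\nabla_zc(x,z_i),\zeta_i\rangle$ over all $x\in\mathcal L(z_i)$ with $c(x,z_i)\in I$. Conditioning on $z_i$ gives, for $s>0$,

$$\mathbb Ee^{sY_i}\le1+\bar\nu_Ie^{s^2L^2/2}\le(1+\bar\nu_I)e^{s^2L^2/2}.$$

By convexity, the same bound holds for $\bar Y=T^{-1}\sum_{i<T}Y_i$. Put $t=\sqrt{2\log(2(1+\bar\nu_I)/p)}$. Markov's inequality with $s=t/L$ yields $\mathbb P(\bar Y>Lt)\le p/2$. By (F2), $\mathbb P(r>\rho)\le p/2$.

Suppose that $\bar Y\le Lt$, $r\le\rho$, $c_0\le a$ and $c_T>b$. Let $j$ be the first index with $c_j>b$, and let $i$ be the last index before $j$ with $c_i\le a$. Then $c_l\in I$ for $i<l<j$. Apply the second inequality of (9) at index $i$ and the first at these indices $l$. We obtain

$$b-a<c_j-c_i\le Lh\rho+\frac\pi2Lt+\frac{\pi^2}{8T}(L\rho+\Lambda\rho^2).$$

Since $\pi/2+\pi^2/8<3$, this contradicts (7). ∎

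### 7.2. Proof of Corollary 1

The pair $(c,\nabla_zc)$ is determined by the mismatch vector, and (3) gives $D-D^*\le c-V+\eta$.

For the first claim, take $\eta=\delta/2$, so that $\Lambda=2\delta$. The last term of Theorem 1(a) is then $\pi^2\delta(\sqrt{2d}+4d)/(8T)$, which is at most $\delta/2$ for $T\ge14d$.

For the second claim, take $\eta=\delta$ and $t=\sqrt{2\log(2(1+\bar\nu)/p)}$. Set

$$a=\mathbb EV+\delta t,\qquad b=a+\tfrac\pi2\delta t+\delta.$$

Condition (7) holds because $T\ge6\rho^2$ and $\rho\ge1$. By (F2), the inequalities $V(z^o)\le a$ and $V(z^f)\ge\mathbb EV-\delta t$ each fail with probability at most $p$. Therefore, with probability at least $1-3p$,

$$c_T-V(z^f)\le(2+\tfrac\pi2)\delta t+\delta.$$

Adding $\eta$ proves the claim. ∎

### 7.3. Proof of Theorem 2

By (5), every mismatch has absolute value at most $R$ for all $\lambda\in[0,1]^{\mathcal E}$. Hence

$$|\partial\phi/\partial\lambda_e|=2|\langle\sigma,u_e\rangle|\le8R^2.$$

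Each step changes at most $2w$ coordinates of $\lambda$, each by $1/w$. By the descent property, it raises the cost by at most $16R^2$.

Call the step from $i$ to $i+1$ *central* if $w-1\le i\le k'-1$. There are at most $2w$ other steps, and they contribute at most $32R^2w$ in total.

In a central step, the increasing coordinates of $\lambda^i$ have the values $0,1/w,\dots,(w-1)/w$. The decreasing coordinates have the values $1/w,\dots,1$, and no other coordinate is fractional. Thus, for each $l=1,\dots,w-1$, exactly two lines have the value $l/w$, and they move in opposite directions. Name them $e_l$ and $e'_l$ according to a fixed ordering of $\mathcal E$. Put $s_l=1$ if $e_l$ increases, and $s_l=-1$ otherwise.

Condition on $A^o\cap A^f$, which determines $k'$. The sequence $(a_1,\dots,a_{k'},a'_1,\dots,a'_{k'})$ is then uniform among sequences of distinct lines outside this intersection. Exchanging the two positions occupied by $e_l$ and $e'_l$ preserves its law and preserves $\lambda^i$. It reverses $s_l$ and no other sign. Consequently, given the intersection and $\lambda^i$, the signs are independent and fair.

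Since $\phi$ is quadratic in $\lambda$, for every $x$ we have

$$\phi(x,\lambda^{i+1})-\phi(x,\lambda^i)\le\frac1w\sum_{l=1}^{w-1}s_l\Big(\frac{\partial\phi}{\partial\lambda_{e_l}}-\frac{\partial\phi}{\partial\lambda_{e'_l}}\Big)(x,\lambda^i)+\frac{16R^2}w+\frac{8R^2}w.$$

The second term accounts for the two moving lines with values zero and one. The third is the quadratic term, since at most $8w$ mismatches change, each by at most $R/w$.

The coefficient vector of the signs has norm at most $16R^2/\sqrt w$. It takes at most $\nu(\lambda^i)$ values as $x$ ranges over $\mathcal L(\lambda^i)$. By (F1) and Jensen's inequality, the expected contribution of index $i$, on the event that its step is central, is at most

$$16R^2\sqrt{2\log\bar\nu/w}+24R^2/w.$$

At most $k$ indices can be central. The initial cost is $\phi^*(\lambda^0)$, which has the same mean as $\phi^*(\lambda^f)$. Summing proves the first bound.

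For the stated $w$, the three terms are at most $64$, $23$ and $24$ times $R^2k^{2/3}(\log\bar\nu)^{1/3}$, respectively. ∎

### 7.4. Proof of Theorem 3

We first identify steps that preserve near-optimality. We then show that a whole path consists of such steps with a probability that does not depend on $d$.

**Step 1: Safe steps.** For an offset $o\in[0,\epsilon)$, let $[y]=\lceil(y-o)/\epsilon\rceil$. Call the move $z\to z'$ *unsafe* if some $x\in\mathcal L(z)$ with $c(x,z)\le V(z)+\epsilon$ satisfies

$$[c(x,z')]>[c(x,z)].$$

A step is *safe* if neither of its two directions is unsafe. An arc is safe if all of its steps are safe.

We claim that safe steps preserve the identity $[c(x_i,z_i)]=[V(z_i)]$. This identity implies $c(x_i,z_i)\le V(z_i)+\epsilon$. Descent and forward safety therefore give

$$[c(x_{i+1},z_{i+1})]\le[c(x_i,z_{i+1})]\le[V(z_i)].$$

Backward safety, applied to a global minimizer $x^*\in\mathcal L(z_{i+1})$, gives

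$$[V(z_i)]\le[c(x^*,z_i)]\le[V(z_{i+1})].$$

Together with $c(x_{i+1},z_{i+1})\ge V(z_{i+1})$, these inequalities prove the claim. The identity holds at an anchor, so a path of safe arcs produces an $\epsilon$-optimal point.

**Step 2: Most arcs are safe.** Let $z,\zeta$ be independent standard Gaussian vectors, let $h=\beta/T$, and put $z'=z\cos h+\zeta\sin h$. For the moment, let the offset be uniformly random. For $y\le y'$, the probability of $[y']>[y]$ is at most $(y'-y)/\epsilon$.

If $\|z\|\le1/h$, then $\|(1-\cos h)z\|\le h/2$. For every $g$ with $\|g\|\le L$, it follows that

$$\mathbb E_\zeta\Big(\langle g,z'-z\rangle+\tfrac\Lambda2\|z'-z\|^2\Big)_+\le\frac{hL}{\sqrt{2\pi}}+\frac{hL}2+\Lambda dh^2\le2hL,$$

where the last inequality uses the choice of $T$. That choice also gives $\mathbb P(\|z\|>1/h)\le dh^2\le hL/\epsilon$.

The right side of (8) depends on $x$ only through $(c,\nabla_zc)$. A union bound over these pairs shows that $z\to z'$ is unsafe with probability at most $3hL\nu_\epsilon/\epsilon$.

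Every step of the arc $z\cos\tau+\zeta\sin\tau$, in either direction, has this same law. The arc therefore fails to be safe with probability at most $6\beta L\nu_\epsilon/\epsilon\le p/6$. Fix an offset for which this bound holds, and define

$$G=\{z:\mathbb P_\zeta(\text{the arc is safe})\ge\tfrac12\}.$$

By Markov's inequality, $\mathbb P(z\notin G)\le p/3$.

**Step 3: Every subset has many internal links.** Let $\mu$ be the standard Gaussian measure on $(\mathbb R^d)^K$, and let $\mathcal C_0=\{\xi:Z(\xi)\in G\}$. Fix $j$. Let $\xi^{(j)}$ be $\xi$ with its $j$th block independently resampled, and put

$$u=a_\beta K^{-1/2}\sum_{i\ne j}\xi_i+b_\beta w$$

for an independent standard Gaussian $w$. Say that $\xi$ and $\xi^{(j)}$ are *linked* if the arcs from $Z(\xi)$ and from $Z(\xi^{(j)})$ to $u$ are both safe. Define

$$d_j(\xi,S)=\mathbb P\big(\xi^{(j)}\in S\text{ and the two are linked}\mid\xi\big).$$

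We claim that

$$\int_Sd_j(\xi,S)\,d\mu\ge\frac{\mu(S)^4}{16}\qquad\text{for every measurable }S\subset\mathcal C_0.\tag{10}$$

Write $z=Z(\xi)$. By the choice of $a_\beta$ and $b_\beta$, the vector $u$ is standard Gaussian and $\mathbb E[uz^T]=(\cos\beta)I$. Hence the vector $\zeta$ in (6) is standard Gaussian and independent of $z$. It has the form

$$\zeta=rX+\sqrt{1-r^2}\,w,\qquad r^2=1-\frac{b_\beta^2}{\sin^2\beta}=\frac{\cot^2\beta}{K-1}\le\frac14,$$

where $X$ is standard Gaussian and linear in $\xi$. Since $\zeta$ and $w$ are uncorrelated with $z$, the vector $X$ is independent of $z$.

Let $E$ be the event that $\xi\in S$ and the arc from $z$ to $u$ is safe. Given $(z,X)$, the safety of that arc depends only on $w$. Conditionally on $z$, apply (F3) to $F(X)=\mathbb P(\xi\in S\mid z,X)$ and to the indicator of safety. Since $\sqrt F\ge F$ and $S\subset\mathcal C_0$,

$$\mathbb P(E\mid z)\ge\tfrac14\mathbb P(\xi\in S\mid z)^2.$$

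Thus $\mathbb P(E)\ge\mu(S)^2/4$.

Given $w$ and the blocks $\xi_{-j}$ other than $j$, the points $\xi$ and $\xi^{(j)}$ are independent and identically distributed. The left side of (10) therefore equals $\mathbb E[\mathbb P(E\mid\xi_{-j},w)^2]$. This is at least $\mathbb P(E)^2$, which proves (10).

**Step 4: Pruning.** Put $\kappa=(p/(3K))^3/32$, and define

$$\mathcal C_{l+1}=\{\xi\in\mathcal C_l:d_j(\xi,\mathcal C_l)\ge\kappa\text{ for all }j\},\qquad\mathcal C=\bigcap_l\mathcal C_l.$$

By continuity of measure, $d_j(\xi,\mathcal C)\ge\kappa$ for all $\xi\in\mathcal C$ and all $j$.

For a removed point $\xi$, let $l(\xi)$ be the last index $l$ with $\xi\in\mathcal C_l$. Let $S_j$ be the set of removed points with $d_j(\xi,\mathcal C_{l(\xi)})<\kappa$. These sets cover $\mathcal C_0\setminus\mathcal C$.

In a linked pair of points of $S_j$, one is removed no later than the other. By the symmetry of the pair,

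$$\int_{S_j}d_j(\xi,S_j)\,d\mu\le2\int_{S_j}d_j(\xi,\mathcal C_{l(\xi)})\,d\mu\le2\kappa\mu(S_j).$$

Comparison with (10) gives $\mu(S_j)\le(32\kappa)^{1/3}=p/(3K)$. Hence $\mu(\mathcal C)\ge1-2p/3$.

**Step 5: The full path.** The split $\xi$ of the target has law $\mu$. Fix $\xi\in\mathcal C$. For one anchor, the vectors $\xi'_j$ and $w_j$ are independent standard Gaussians, independent of $\xi$.

Reveal them in the order $j=1,\dots,K$. If the current point lies in $\mathcal C$, then with conditional probability at least $\kappa$ the next point is linked to it and also lies in $\mathcal C$. All $2K$ arcs are thus safe with probability at least $\kappa^K$. Safety does not depend on the direction of travel.

Given $\xi$, the $M$ trials are independent, so they all fail with probability at most $e^{-M\kappa^K}\le p/3$. Step 1 completes the proof. ∎

### 7.5. Proof of Theorem 4

Join leaves $1,\dots,m$ to a center of angle zero by lossless lines of unit susceptance. Fix all voltage magnitudes at one, and impose $|\theta_i|\le\pi/3$.

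Put $\alpha=\pi/6$. Leaf $i$ has scheduled net injections $-\frac12+\delta z_i$ (real) and $1-\cos\alpha$ (reactive). The center has $(m-2)/2$ and $m(1-\cos\alpha)$. All reactive generations are fixed. Give weight one to the real mismatches of the leaves, and weight $C$ to all other mismatches. Then

$$D^2=\sum_i\big(\sin\theta_i+\tfrac12-\delta z_i\big)^2+C\,H(\theta),$$

$$H=\sum_i(\cos\theta_i-\cos\alpha)^2+\Big(\sum_i(\cos\theta_i-\cos\alpha)\Big)^2+\Big(\sum_i\sin\theta_i+\frac{m-2}2\Big)^2.$$

The function $H$ has exactly $m$ zeros. The zero $\theta^a$ has angle $\alpha$ at leaf $a$ and $-\alpha$ at the other leaves. At each zero, $\nabla^2H\succeq\frac12I$. Choose disjoint balls $U_a$ of a common radius around these points, inside the feasible box, on which $\nabla^2H\succeq\frac14I$.

The inequality $D\le10$ forces $\|\delta z\|\le10+2\sqrt m$. For large $C$, the function $D^2$ is strongly convex on each $U_a$ for all such loads, and $D>10$ outside the interiors of the balls. Hence at most $m$ local minimizers have $D\le10$.

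Let $D_a=\min_{U_a}D$, and let $\mathbf e_a$ be the $a$th coordinate vector. If $\|\delta z\|\le1$, then $D_a\le\|\mathbf e_a-\delta z\|\le2$. This proves the first property.

Within the region $\|\delta z\|\le1$, one step of a path changes $D$ by at most $2$. A continuous solver started at the previous minimizer in $U_a$ therefore has $D\le4$ throughout, and ends at the new minimizer in $U_a$. Every output thus lies in a ball $U_a$ with $a\in A$, where $A$ is the set of balls containing the anchor solutions. This set has at most $\sqrt m$ elements and is independent of the target.

By the implicit function theorem, $D_a$ is smooth in $y=\delta z$ near zero, with

$$\frac{\partial D_a}{\partial y_i}\Big|_{y=0}=-\frac{\sin\theta_i+\frac12}{D_a},$$

evaluated at the minimizer. As $C\to\infty$, that minimizer tends to $\theta^a$ and its value tends to one.

By permutation symmetry, the values $D_a$ agree at $y=0$, and their gradients have the form $-\gamma\mathbf e_a+\gamma'\mathbf 1$, with $\gamma\to1$. Fix $C$ so that $\gamma\ge0.9$. For every $z$ and $A$,

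$$\lim_{\delta\to0}\frac{\min_{a\in A}D_a-D^*}\delta=\gamma\Big(\max_az_a-\max_{a\in A}z_a\Big).$$

As $m\to\infty$, with probability tending to one, $\max_az_a\ge1.4\sqrt{\log m}$. A union bound gives $\max_{a\in A}z_a\le1.02\sqrt{\log m}$ with probability tending to one, uniformly over sets $A$ of size at most $\sqrt m$.

For large $m$, the limit above is therefore at least $0.342\sqrt{\log m}$ with probability at least $0.95$. There are finitely many sets $A$, so a sufficiently small $\delta$ gives the second property. ∎
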